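# The Price of Robust Node Identifiability: Positional Encodings and Graph Alignment on Noisy Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positional encoding with $O(\log n)$ bits can name every node of a random $r$-regular graph. We prove that no such naming survives a constant amount of noise. Keep each edge with probability $p<1$, rewire the others while preserving degrees, and put
$$\gamma_*=\min\Big\{1,\ \frac{2\log(1/p)}{\log((r-1)/p)}\Big\}.$$
Every encoding from which a node can be found again needs $n^{\gamma_*-o(1)}$ bits per node, whatever the architecture or computing power. Shared anchors reduce this bound by at most a factor equal to their number plus one. The same argument shows that polynomials of degree $n^{\gamma}$, $\gamma<\gamma_*$, cannot separate the noisy copy from an independent graph. Conversely, for $\gamma>\gamma_*$, distances to $n^\gamma$ anchors identify a constant fraction of the nodes, and the graphs can be aligned without anchors in time $\exp(n^{\gamma+o(1)})$. The low-degree barrier and the running time therefore have the same exponent for every $p>1/(r-1)$.

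## I. Introduction

Message passing cannot tell apart the nodes of a regular graph without features. Positional encodings built from Laplacian eigenvectors, random walks or anchor distances are the usual remedy, and random regular graphs are the usual test case. Yan, Xie, Liu and Wang [1] propose a Laplacian encoding with $\Theta(\log n)$ eigenpairs as a coordinate system for these graphs, and study its robustness to corruption experimentally.

On a graph that is known exactly, identification is cheap, since a canonical label has $O(\log n)$ bits [5]. A useful coordinate must also refer to the same node after the graph has changed a little.

**Motivation:** *Is there a short positional encoding, spectral or otherwise, that still identifies the nodes of a random regular graph after one percent of its edges are rewired?*

We show that there is none. The obstruction also applies to the alignment of two correlated graphs. For Erdős–Rényi graphs, alignment tolerates constant noise in polynomial time. For regular graphs we find a barrier of polynomial degree at every constant noise level.

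**Outline & Primary Contributions:** Section II reviews related work, Section III defines the task, Section IV contains the proofs, and Section V discusses limitations. The contributions are as follows.

1. We prove an unconditional polynomial lower bound on the size of every noise-robust positional encoding.
2. We prove a low-degree lower bound with exponent $\gamma_*$ for correlated random regular graphs.
3. We give an anchor-distance decoder and an alignment algorithm with the same exponent.

## II. Literature Review

### A. Positional Encodings and Identifiability

In a random regular graph, distance profiles distinguish the nodes [4], [5], and so do distances to polylogarithmically many anchors [6]. The spectral injectivity argument of [1] assumes a random-wave surrogate. Its constant-shot claim cannot hold for distance observations alone, because $k$ distances take at most $(\operatorname{diam}G+1)^k$ values. Later papers [2], [3] give counting converses and conditional achievability results for hybrid encodings. Stability under small matrix perturbations is studied in [7].

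### B. Alignment of Correlated Random Graphs

Correlated Erdős–Rényi graphs can be aligned in polynomial time at small constant noise [9]–[11]. These methods use fluctuations of degrees or tree counts. Ding, Du and Li [12] proved low-degree lower bounds below a constant correlation threshold. See [13] for the low-degree framework. Regular graphs serve as a hard empirical benchmark for learned alignment [8].

### C. Limitations and Gap Analysis

The identifiability theorems above concern a single noiseless graph. The alignment algorithms above use statistics that carry essentially no information on regular graphs. To our knowledge, neither a lower bound for arbitrary robust encodings nor a low-degree threshold was known for regular graphs.

### D. Relation to Earlier Techniques

Using symmetry to restrict low-degree functions is an idea familiar from Friedgut [14]. Conditioning away dense common subgraphs follows [12]. Lemma 3 adapts the local-to-global argument of [15], [16]. Comparing large neighborhoods of anchors, and enumerating the anchors, are ideas of Mossel and Xu [17]. Lemma 10 adapts the orbit counting of Ding and Du [18]. The main new ingredient is Theorem 2, which bounds the singular values of the noise operator on isomorphism-invariant functions.

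## III. Preliminaries

### A. Graphs and Notations

Fix $r\ge3$ and $p\in(0,1)$. Put $q=r-1$, $V=[n]$ and $m=rn/2$. Logarithms are natural, $n$ is large, and "w.h.p." means with probability $1-o(1)$. Positive constants $c,C$ may depend on the fixed parameters and may change from line to line.

Let $G\sim\mathcal G_{n,r}$ be a uniform simple $r$-regular graph. Let $S$ contain each edge of $G$ independently with probability $p$, and let $G'$ be a uniform simple $r$-regular graph containing $S$. Call this law $\mathbb P$. Under $\mathbb Q$, the graphs $G$ and $G'$ are independent and uniform.

For $pq>1$, let $\zeta$ be the root in $(0,1)$ of $\zeta=p(1-(1-\zeta)^q)$, and put $\rho_i=\Pr(\operatorname{Bin}(r,\zeta)\ge i)$. This is the probability that a vertex has at least $i$ infinite branches in percolation on the $r$-regular tree.

### B. Identification Task and Model Classes

A source $v_0$ and a list $a$ of $k\ge0$ distinct anchors are chosen uniformly, independently of each other and of the graphs.

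- An **encoder** maps $(G,a,v_0)$ to a code of $B\ge1$ bits.
- A **decoder** receives the code, the whole graph $G'$ and $a$. It succeeds if it outputs $v_0$.

Both may be randomized and computationally unbounded. We require only that they ignore vertex names: relabeling the input preserves the law of the code, and relabels the law of the decoder's output.

A **statistic of rank $R$** is a sum $F=\sum_{i\le R}f_i(G,v_0)g_i(G',v_0)$, where $f_i,g_i$ are arbitrary real isomorphism invariants of rooted graphs. An example is a dot product of $R$-dimensional node embeddings.

### C. The Pairing Model

The proofs use the pairing model. Each vertex owns $r$ half-edges, and $G$ is a uniform perfect matching of all $2m$ half-edges. Half-edges not covered by $S$ are *free*, and $G'$ consists of $S$ and a new uniform matching of the free half-edges. Given $S$, the matchings $G$ and $G'$ are independent and identically distributed.

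The probability $\sigma_0$ that $G$ is simple is bounded below [19]. Put $\sigma(S)=\Pr(G\text{ simple}\mid S)$. With random half-edge labels, the model of Section III-A has density
$$\frac{\mathbf 1\{G,G'\text{ simple}\}}{\sigma_0\,\sigma(S)}\tag{1}$$
with respect to the pairing model. It gives the event $\sigma(S)<\epsilon$ probability at most $\epsilon/\sigma_0$. Taking $\epsilon=\sqrt x$, an event of pairing probability $x$ has probability $O(\sqrt x)$ in the simple model. So bounds of the form $o(1)$ or $n^{-c}$ transfer.

## IV. Theoretical Analysis

### A. Main Result

**Theorem 1.** *Fix $\gamma\in(0,1)$. If $\gamma<\gamma_*$, then:*

*(i) (Short encodings fail.) Every encoder and decoder with $(k+1)B\le n^\gamma$ succeed with probability at most $n^{-c}$.*

*(ii) (Low rank and low degree fail.) Every statistic $F$ of rank at most $\exp(n^\gamma)$ satisfies*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le C\big(\sqrt{\operatorname{Var}_{\mathbb P}F}+\sqrt{\operatorname{Var}_{\mathbb Q}F}\big).$$
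*So does every polynomial of degree at most $n^\gamma$ in the adjacency matrices of $G$ and of a uniformly relabeled copy of $G'$.*

*If $\gamma>\gamma_*$, which forces $pq>1$, then:*

*(iii) (Anchor distances succeed.) With $k=\lceil n^\gamma\rceil$ anchors, an $rk$-bit distance encoding and a polynomial-time decoder succeed with probability at least $\rho_2-o(1)$.*

*(iv) (Alignment without anchors.) Given $G$ and a relabeled copy of $G'$, an algorithm running in time $\exp(n^{\gamma+o(1)})$ outputs, w.h.p., a partial correspondence with at least $(\rho_3-o(1))n$ correct pairs and $o(n)$ wrong pairs. It also distinguishes $\mathbb P$ from $\mathbb Q$ w.h.p.*

As $p\to1$ we have $\gamma_*\sim2(1-p)/\log q$ and $\rho_2,\rho_3\to1$. Part (i) applies to the encoding of [1] stored with $n^{o(1)}$ bits per coordinate, even when it is combined with distances to $n^{o(1)}$ anchors.

### B. Setup

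Fix $K\ge1$ distinct vertices, called *roots*. A function is *invariant* if it is unchanged by every permutation of half-edges that maps vertices to vertices and fixes each root. Parts (i) and (ii) follow from one inequality in the pairing model.

**Theorem 2.** *Let $0<\gamma<\gamma_*$. There is a relabeling-invariant event $\mathcal E$, determined by $S$ and of probability at least $1-n^{-c}$, with the following property. Let $K\le n^\gamma$. Let $F=\sum_{i\le R}f_i(G)g_i(G')$ with $f_i,g_i$ invariant and $R\le\exp(n^\gamma)$. Then for every weight $0\le w(S)\le\mathbf 1_{\mathcal E}$,*
$$|\mathbb E_{\mathbb P}[w(S)F]|\le(CK)^{K/2}\,(\mathbb E_{\mathbb Q}F^2)^{1/2}.$$

Fix $\gamma'\in(\gamma,\gamma_*)$ and put $D=\lfloor n^{\gamma'}\rfloor$. The inequality $\gamma'<\gamma_*$ allows us to choose $\Lambda>\max(1,pq)$ with
$$p^2\Lambda^{\gamma'/(1-\gamma')}<1.\tag{2}$$
Put $\kappa=\log\Lambda/\log(n/D)$ and $\omega_d=\sqrt{n/d}$. A small constant $\delta\in(0,1)$ is chosen in Lemma 7.

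A *$j$-matching* $A$ is a set of $j$ disjoint pairs of half-edges. We view it as a multigraph on the $v(A)$ vertices it touches. Let $v_1(A)$ be its number of vertices of degree one, and let $b(A)=\sum_x(\deg_Ax-2)_+$. Then
$$2v(A)-2|A|=v_1(A)-b(A).\tag{3}$$

Let $\mathcal V_d$ be the span of the functions $\mathbf 1\{A\subset G\}$ with $|A|\le d$. For $|s-pm|\le n^{2/3}$, condition on $|S|=s$ and define $(Uf)(S)=\mathbb E[f(G)\mid S]$. All norms are $L^2$ norms for uniform probability measures, and all estimates are uniform in $s$.

### C. Lower-Bound Tools (for parts (i) and (ii))

We first show that noise damps high degrees.

**Lemma 3.** *If $1\le d\le s$ and $f\perp\mathcal V_{d-1}$, then $\|Uf\|^2\le(p+o(1))^d\|f\|^2$, uniformly in $d$.*

*Proof.* For a $j$-matching $A$, let $g_j(A)=\mathbb E[f\mid A\subset G]$. Thus $g_m=f$, $g_s=Uf$ and $g_{d-1}=0$. On $(j+1)$-matchings, let $\hat g_j$ be the average of $g_j$ over $j$-subsets. Then $\|g_j\|^2=\langle g_{j+1},\hat g_j\rangle$ and
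$$\|\hat g_j\|^2=\frac{\|g_j\|^2}{j+1}+\frac j{j+1}\,\mathbb E[g_j(A+e)g_j(A+e')].$$
Here $A$ is a uniform $(j-1)$-matching, and $e,e'$ are uniform disjoint pairs of half-edges not covered by $A$.

Given $A$, the pair $(e,e')$ is a uniform edge of the Kneser graph of pairs from a set of size $2(m-j)+2$. The nontrivial normalized eigenvalues of this graph are at most $\binom{2(m-j)}2^{-1}\le\lambda_j:=(m-j)^{-2}$. So the last expectation is at most
$$\|g_{j-1}\|^2+\lambda_j(\|g_j\|^2-\|g_{j-1}\|^2).$$

Put $x_j=1-\|g_{j-1}\|^2/\|g_j\|^2\in[0,1]$, with $x_j=1$ if $g_j=0$. Cauchy–Schwarz gives $\|g_j\|^4\le\|g_{j+1}\|^2\|\hat g_j\|^2$, and hence
$$(j+1)x_{j+1}\ge(1-\lambda_j)\,jx_j.$$
Since $x_d=1$, we get $jx_j\ge(1-m^{-1/2})d$ for $d\le j\le m-\sqrt m$. Therefore
$$\|g_s\|^2\le\|f\|^2\exp\Big(-\sum_{s<j\le m-\sqrt m}x_j\Big)\le(p+o(1))^d\|f\|^2.\qquad\square$$

Call a function $\chi$ on $j$-matchings *harmonic* if $\sum_y\chi(A+xy)=0$ for every $(j-1)$-matching $A$ and every half-edge $x$ not covered by $A$. Put $f_\chi(G)=\sum_{A\subset G,\,|A|=j}\chi(A)$.

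**Lemma 4.** *For $1\le j\le m/2$, the map $\chi\mapsto f_\chi$ is a bijection from harmonic functions onto $\mathcal V_j\ominus\mathcal V_{j-1}$, and*
$$\mathbb E\sum_{A\subset G}\chi(A)^2\le\|f_\chi\|^2.$$
*In particular, $\chi$ is invariant whenever $f_\chi$ is.*

*Proof.* Fix a $(j-l)$-matching $A_0$ with $l\ge1$. All sets of half-edges below avoid $A_0$. For a set $Z$ of size $2l$, let $\varphi_{A_0}(Z)$ be the sum of $\chi(A_0\cup A_1)$ over the perfect matchings $A_1$ of $Z$.

If $|Y|=2l-1$, then $\sum_{y\notin Y}\varphi_{A_0}(Y+y)=0$. To see this, fix the partner of $y$ and the other pairs, and use harmonicity. It follows that $\sum_{Z\supset Y}\varphi_{A_0}(Z)=0$ whenever $|Y|<2l$. Inclusion–exclusion gives
$$\sum_{Z\cap X=\emptyset}\varphi_{A_0}(Z)=\begin{cases}0,&|X|<2l,\\ \varphi_{A_0}(X),&|X|=2l.\end{cases}\tag{4}$$

Let $\pi_i$ be the probability that $G$ contains a given $i$-matching. Expand $\mathbb E[f_\chi\mathbf 1\{A'\subset G\}]$ according to $A_0=A\cap A'$. Apply (4) with $X$ equal to the set of half-edges of $A'\setminus A_0$. If $|A'|<j$, every term vanishes, so $f_\chi\perp\mathcal V_{j-1}$. If $|A'|=j$, multiply by $\chi(A')$ and sum to get
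$$\|f_\chi\|^2=\pi_j\sum_A\chi(A)^2+\sum_{l=1}^j\pi_{j+l}\sum_{|A_0|=j-l}\ \sum_{|X|=2l}\varphi_{A_0}(X)^2.$$
This proves the inequality and injectivity.

For surjectivity, let $f\in\mathcal V_j\ominus\mathcal V_{j-1}$ be orthogonal to the image. The function $\chi(A)=\mathbb E[f\mathbf 1\{A\subset G\}]$ is harmonic, so $\sum_A\chi(A)^2=\langle f,f_\chi\rangle=0$. Hence $f\perp\mathcal V_j$, and $f=0$. $\square$

Invariance forces the coefficients to be small on subgraphs with many leaves.

**Lemma 5.** *Let $j,K\le d\le D$, and let $\chi$ be harmonic and invariant on $j$-matchings. Then*
$$\sum_A\chi(A)^2\omega_d^{v_1(A)}\le49^d\,\omega_d^K\sum_A\chi(A)^2.$$

*Proof.* Regard $\chi$ as a function of tuples $x=(x_1,\dots,x_{2j})$ of distinct half-edges. Call a coordinate *solitary* if its vertex is not a root and contains no other coordinate. Let $\ell_i(x)$ count the solitary coordinates of index at least $i$, and put $\Sigma_i=\sum_x\chi(x)^2\omega_d^{\ell_i(x)}$.

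Fix all coordinates except $x_i$. At least $rn/2$ choices make $x_i$ solitary, and invariance makes $\chi$ constant on them. There are at most $3rd$ other choices. The sum of $\chi$ over all choices is zero, so Cauchy–Schwarz gives
$$\sum_{x_i\text{ solitary}}\chi(x)^2\le\frac{6d}n\sum_{x_i\text{ not solitary}}\chi(x)^2.$$

Moving $x_i$ from a solitary position to any other position lowers $\ell_{i+1}$ by at most one. Hence
$$\Sigma_i\le\big(1+(6d/n)\omega_d^2\big)\Sigma_{i+1}=7\Sigma_{i+1}.$$
Iterate $2j$ times and use $v_1\le\ell_1+K$. $\square$

Define
$$Y_d=\sum_{A\subset G:\ |A|\le d,\ b(A)>\delta d}\omega_d^{-v_1(A)}.$$
Let $\mathcal E$ be the event that the following three conditions hold.

- **(E1)** $\big||S|-pm\big|\le n^{2/3}$.
- **(E2)** Every $A\subset S$ with $|A|\le D$ has $|A|-v(A)\le\kappa|A|$.
- **(E3)** $\mathbb E[Y_d\mid S]\le\omega_d^{-\delta d/2}$ for $1\le d\le D$.

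**Lemma 6.** *For every fixed $\delta>0$, $\Pr(\mathcal E)\ge1-n^{-c}$.*

*Proof.* Condition (E1) follows from the Chernoff bound.

If $A$ violates (E2), then so does its 2-core. Consider subgraphs of minimum degree at least two with $j\le D$ edges and $v=j-t$ vertices. Choose the vertices, two half-edges at each vertex, $2t$ further half-edges, and a pairing. The expected number of such subgraphs in $S$ is at most
$$\frac{n^v}{v!}\binom r2^{v}\binom{rj}{2t}\,2^jj!\,\Big(\frac p{rn-2D}\Big)^j\le(pq+o(1))^j\binom{rj}{2t}\Big(\frac Dn\Big)^t.$$

Fix $\Lambda_0\in(\max(1,pq),\Lambda)$. Using $\binom{rj}{2t}\le(1+x)^{rj}x^{-2t}$ with a small constant $x$, this is at most $\Lambda_0^j(CD/n)^t$. For $j<t/\kappa$ we have $\Lambda_0^j\le(n/D)^{t\log\Lambda_0/\log\Lambda}$. The sum over $t\ge1$ and $j<t/\kappa$ is therefore at most $n^{-c}$.

For (E3), the expected number of $A\subset G$ with $j\le d$ edges and $v$ vertices is at most
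$$\frac{n^v}{v!}\,2^{rv}(2d)^jn^{-j}\le C^d\omega_d^{2v-2j},$$
where we used $d^v/v!\le e^d$ and $v\le2d$. Sum over $j$, $v$ and $v_1$, and use (3). This gives $\mathbb EY_d\le C^d\omega_d^{-\delta d}$. By Markov's inequality, (E3) fails with probability at most $\sum_{d\le D}(C\omega_d^{-\delta/2})^d\le n^{-c}$. $\square$

A *pattern* is a matching $A$ together with a set $X$ of further, dangling half-edges. Degrees in a pattern, and hence its value of $b$, count the dangling half-edges too.

**Lemma 7.** *There are constants $\delta>0$ and $\Lambda_1\in(1,p^{-2})$ such that the following holds for $1\le d\le D$. At most $C\Lambda_1^d$ isomorphism types of patterns have at most $2d$ half-edges, have $b\le\delta d$, and have $A$ contained in some $S$ satisfying (E2).*

*Proof.* A component of maximum degree at most two is a cycle, or a path with zero, one or two dangling ends. Multisets of these components are encoded by integer partitions with four colors. There are at most $e^{C\sqrt d}$ of them.

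In every other component, choose a spanning tree and cut each remaining edge into two half-edges. Turn the cut and dangling half-edges into leaves with two different marks. A component that contributes $b_i\ge1$ to $b$ becomes a tree with $b_i+2$ leaves and at most $b_i$ vertices of degree at least three.

List the degrees and marks of this forest in depth-first order. The resulting word determines the forest. It has length at most $5d$, uses a bounded alphabet, and has at most $4\delta d$ letters other than "2". There are at most $Cd\,(C/\delta)^{4\delta d}$ such words.

A component with $t\ge0$ more edges than vertices can be reassembled in at most $(2t+1)!!\le(3d)^t$ ways. By (E2), these values of $t$ sum to at most $\kappa d$. The number of types is thus at most
$$e^{C\sqrt d}(C/\delta)^{4\delta d}(3D)^{\kappa d}.$$
Since $(3D)^\kappa=\Lambda^{\gamma'/(1-\gamma')+o(1)}$, the claim follows from (2) when $\delta$ is small. $\square$

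**Proof of Theorem 2.** Condition on a value $|S|=s$ allowed by (E1). Let $W$ be the operator $\mathbf 1_{\mathcal E}U$ restricted to invariant functions, with singular values $1\ge s_1\ge s_2\ge\cdots$. Put $d_0=\lceil4K/\delta\rceil$ and fix $d_0\le d\le D$.

*Step 1: Decomposition.* Let $f$ be invariant. Its projections onto the spaces $\mathcal V_j\ominus\mathcal V_{j-1}$ are invariant. By Lemma 4,
$$f=f_{\rm high}+\sum_{A\subset G,\ |A|\le d}\chi(A),$$
where $f_{\rm high}\perp\mathcal V_d$ and $\chi$ is invariant and harmonic at each positive size. Split the sum as $f_{\rm thin}+f_{\rm thick}$, according to whether $b(A)\le\delta d$ or $b(A)>\delta d$. Lemma 3 gives $\|Wf_{\rm high}\|^2\le(p+o(1))^d\|f\|^2$.

*Step 2: The thick part is small.* Apply Cauchy–Schwarz jointly in $G$ and $A$:
$$(Uf_{\rm thick})^2\le\mathbb E[Y_d\mid S]\cdot\mathbb E\Big[\sum_{A\subset G,\ |A|\le d}\chi(A)^2\omega_d^{v_1(A)}\,\Big|\,S\Big].$$
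By (E3) and Lemmas 4 and 5,
$$\|Wf_{\rm thick}\|^2\le49^d\omega_d^{K-\delta d/2}\|f\|^2\le p^d\|f\|^2,$$
because $K\le\delta d/4$ and $\omega_d\ge n^c$.

*Step 3: The thin part lies in a small space.* The probability $\Pr(A\subset G\mid S)$ vanishes unless $A=A_0\cup A_1$, where $A_0\subset S$ and $A_1$ pairs a set $X$ of free half-edges. In that case it depends only on $|X|$.

Sum first over the pairings of $X$. This writes $Uf_{\rm thin}(S)$ as a sum over patterns $(A_0,X)$, with coefficients that depend only on the rooted isomorphism type. Each root is either absent from a pattern or is one of its at most $2d$ vertices. By Lemma 7, $Wf_{\rm thin}$ lies in a space that does not depend on $f$ and has dimension at most
$$R_d=C(2d+1)^K\Lambda_1^d.$$

*Step 4: Singular values.* Steps 1–3 show that $Wf$ is within $2(p+o(1))^{d/2}\|f\|$ of this space. Hence $s_i^4\le16(p+o(1))^{2d}$ for $i>R_d$. Therefore
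$$\sum_{i\le R}s_i^4\le R_{d_0}+16\sum_{d=d_0}^{D-1}R_{d+1}(p+o(1))^{2d}+16R\,(p+o(1))^{2D}\le(CK)^K.$$
Here we used $p^2\Lambda_1<1$, the bound $\sum_d(2d+3)^Ke^{-cd}\le(CK)^K$, and $\log R=o(D)$.

Conditional independence gives $\mathbb E[wF]=\sum_i\langle Uf_i,wUg_i\rangle$. On invariant functions, $0\le U^*wU\le W^*W$ as quadratic forms. The kernel $F$ has rank at most $R$ and Hilbert–Schmidt norm $(\mathbb E_{\mathbb Q}F^2)^{1/2}$. Von Neumann's trace inequality and Cauchy–Schwarz give
$$|\mathbb E[wF]|\le\Big(\sum_{i\le R}s_i^4\Big)^{1/2}(\mathbb E_{\mathbb Q}F^2)^{1/2}.$$
Averaging over $s$ completes the proof. $\square$

### D. Upper-Bound Tools (for parts (iii) and (iv))

Now let $\gamma_*<\gamma<1$ and $k=\lceil n^\gamma\rceil$. For a small fixed $\eta>0$, put
$$L=\Big\lfloor\frac{(1-\eta)\log n}{\log(q/p)}\Big\rfloor,\qquad T=\frac{(pq)^L}{\log n},\qquad J=\lceil\sqrt{\log n}\rceil.$$
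Since $\log(pq)/\log(q/p)=1-\gamma_*$, we have
$$q^L\le n^{1-\eta},\qquad q^{2L}/n\le n^{-\eta}(pq)^L,\qquad kT/n\ge n^c.\tag{5}$$

If the half-edge $h$ leads from $u$ to $u_1$ in $G$, define
$$Z(h)=\{z:\operatorname{dist}_G(u,z)=L,\ \operatorname{dist}_G(u_1,z)=L-1\}.$$
Define $Z'(h)$ in the same way in $G'$.

Let $\Gamma$ be the multigraph whose edge set is the disjoint union of $S$, $G\setminus S$ and $G'\setminus S$. Given the set of free half-edges, these are three independent uniform matchings. On (E1), each has $\Theta(n)$ edges. We can therefore expose $\Gamma$ one edge at a time. While $x=o(n)$ vertices have been discovered, the next edge lands on a discovered vertex with probability $O(x/n)$. We call this a *collision*.

Call a vertex *plain* if its radius-$2J$ ball in $\Gamma$ is a tree. These balls have size $n^{o(1)}$, so w.h.p. all but $o(n)$ vertices are plain.

**Lemma 8.** *W.h.p., whenever $|Z(h)\cap Z'(h')|\ge T/4$, some path of length $J$ in $G$ starting with $h$ has the same endpoint as some path of length $J$ in $G'$ starting with $h'$.*

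*Proof.* Let $h$ belong to $u$ and $h'$ to $v$. Call $x$ a *$j$-junction* if a $G$-geodesic from $u$ and a $G'$-geodesic from $v$, both of length $j$, enter $x$ by different edges of $\Gamma$. We use two estimates, which hold w.h.p. for all $u,v,x$ and $j\le L$.

First, there are at most $C(\log n)^2(1+q^{2j}/n)$ $j$-junctions. Explore $G$ from $u$ and $G'$ from $v$ to depth $j$. The number of collisions is dominated by $\operatorname{Bin}(Cq^j,Cq^j/n)$, so it obeys this bound with probability $1-n^{-\omega(1)}$.

Choose breadth-first trees of depth $j$ for the two explorations so that every $j$-junction has different parent edges in them. The intersection of these trees has at most one more component than there are collisions, by counting the cycles in their union. Within a component, parent edges can differ only on the path joining its vertex nearest to $u$ with its vertex nearest to $v$. The difference of the two depths is strictly monotone on that path. So each component contains at most one $j$-junction.

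Second, at most $(pq)^j(\log n)^2$ vertices are at distance $j$ from $x$ in $S$. This number is dominated by the $j$th generation of a branching process with offspring law $\operatorname{Bin}(q,p)$, and $\operatorname{Bin}(r,p)$ at the root. The normalized generation sizes have a uniformly bounded exponential moment, by Hoeffding's lemma iterated over generations.

Now suppose that the two paths in the statement do not exist. For $z\in Z(h)\cap Z'(h')$, take geodesics to $z$ starting with $h$ and $h'$. Let $j$ be least such that they use the same edges of $\Gamma$ after step $j$. Then $j>J$, and $z$ is at $S$-distance $L-j$ from a $j$-junction. By (5),
$$|Z(h)\cap Z'(h')|\le C(\log n)^4\sum_{J<j\le L}\Big(1+\frac{q^{2j}}n\Big)(pq)^{L-j}=o(T).\qquad\square$$

Call $h$ *alive* if a path of length $J$ in $S$ starts with $h$.

**Lemma 9.** *For a fixed $h$, the probability that $h$ is alive and $|Z(h)\cap Z'(h)|<T$ is $o(1)$.*

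*Proof.* The non-backtracking walks of $G$ that start with $h$ form an abstract tree with $q^{L-1}$ vertices at depth $L$. Call a walk *clean* if it is the unique geodesic between its endpoints.

A given walk of length $L$ is unclean with probability $O(L^2q^L/n)$. Indeed, expose the walk and then explore to depth $L$ from its unused half-edges. This takes $O(Lq^L)$ pairings, and each hits the walk with probability $O(L/n)$.

The clean walks form a subtree of $G$, whose edges belong to $S$ independently. Give the other edges of the abstract tree independent Bernoulli($p$) marks. This produces a branching process $N_j$ of mean $p(pq)^{j-1}$.

W.h.p. all walks of length $J$ are clean, so $h$ is alive exactly when $N_J>0$. The martingale limit of a supercritical branching process with bounded offspring is almost surely positive on survival [20]. Hence $\Pr(N_J>0,\ N_L<2T)=o(1)$.

The expected number of unclean walks counted by $N_L$ is $O((pq)^LL^2q^L/n)=o(T)$. By symmetry, the same bound holds for paths of length $L$ in $S$ that start with $h$ and are unclean in $G'$. By Markov's inequality, w.h.p. these exceptions number less than $T$. The remaining walks have distinct endpoints, all in $Z(h)\cap Z'(h)$. $\square$

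The last lemma allows a candidate alignment to be checked.

**Lemma 10.** *Fix $\alpha>0$. W.h.p. the following holds for every partial injection $\phi$ of $V$ and every simple graph $H$ on its domain with $H,\phi(H)\subset\Gamma$. The set $X$ of vertices moved by $\phi$ meets at most $|X|+\alpha n$ edges of $H$.*

*Proof.* Take a counterexample and delete the edges that miss $X$. Repeatedly delete any subset of $X$ that meets fewer edges than it has vertices. We may then assume that every $X'\subset X$ meets at least $|X'|$ edges, and that $H$ has $j\ge|X|+\alpha n$ edges.

Put $\beta(x)=1-1/l$ if $x$ lies on a cycle of $\phi$ of length $l$, and $\beta(x)=1$ for the other vertices of the domain. Thus $\beta=0$ at fixed points and $\beta\ge1/2$ on $X$. Integrating over the level sets of $\beta$ gives
$$\sum_{xy\in H}\max(\beta(x),\beta(y))\ge\sum_x\beta(x)+\alpha n/2.\tag{6}$$

The map $\phi$ is determined by its domain, the set of least elements of its cycles, and its values at the other $\sum_x\beta(x)$ vertices. Hence
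$$\sum_\phi n^{-\sum_x\beta(x)}\le4^n.\tag{7}$$

On (E1), any $i\le2rn$ prescribed vertex pairs all occur in $\Gamma$ with probability at most $C^nn^{-i}$. To see this, assign half-edges and one of the three matchings to each pair. A uniform matching of $N$ points contains $i'$ prescribed pairs with probability at most $(3/N)^{i'}$.

Fix $\phi$. Its action on vertex pairs splits $E(H)$ into full cycles and $y$ maximal open runs. Each run forces one further pair into $\Gamma$, so $j+y$ pairs are required.

A full cycle through an edge has length at least that of the $\phi$-cycle through either endpoint, unless the endpoints are antipodal on one $\phi$-cycle. There are at most $n$ antipodal pairs. The number $z$ of the other full cycles satisfies
$$z\le j-\sum_{xx'\in H}\max(\beta(x),\beta(x')).$$

Specify $H$ by its antipodal pairs, one starting pair for each run or other full cycle, and the run lengths. For given $j,y,z$, the number of choices is at most
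$$2^{n+j}\,\frac{n^{2y}}{y!}\,\frac{n^{2z}}{z!}\le C^nn^{y+z}.$$
Their total probability is at most $C^nn^{z-j}$. By (6) and (7), the sum over $\phi,j,y,z$ is at most $C^nn^{-\alpha n/2}=o(1)$. $\square$

### E. Proof of Theorem 1

**(i)** Extend the encoder and decoder to non-simple graphs by a constant code and a uniform output. Fix the anchors. For a code $y$, let $f_y(G,v)$ be the probability that $v$ receives $y$. Let $g_y(G',v)$ be the probability that $y$ is decoded as $v$. Put $\theta(v)=\sum_yf_y(G,v)g_y(G',v)\in[0,1]$.

Choose $\epsilon>0$ with $\gamma(1+\epsilon)<1$, and put $t=\lceil(k+1)/\epsilon\rceil$. Take as roots the anchors and $t$ further distinct vertices $u_1,\dots,u_t$, so that $K=k+t\le(1+\epsilon)t$. Define
$$F=\prod_{i\le t}\theta(u_i).$$
This is a sum of $2^{Bt}=\exp(O(n^\gamma))$ products of invariant functions.

For fixed codes $y_1,\dots,y_t$, the expectation of $\prod_ig_{y_i}(G',u_i)$ is the same for all choices of distinct non-anchor vertices $u_i$. These expectations sum to at most one, so each is at most $(2/n)^t$. Since $\sum_yf_y=1$, it follows that $\mathbb E_{\mathbb Q}F^2\le\mathbb E_{\mathbb Q}F\le(2/n)^t$. Theorem 2, applied with an exponent slightly larger than $\gamma$, gives
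$$\big(\mathbb E_{\mathbb P}[\mathbf 1_{\mathcal E}F]\big)^{1/t}\le(CK)^{(1+\epsilon)/2}(2/n)^{1/2}\le n^{-c}.$$

The left side does not depend on the choice of the $u_i$. Since $0\le\theta\le1$, the average of $F$ over these choices is at least $\big((\sum_v\theta(v)-K)_+/n\big)^t$. Jensen's inequality now bounds the success probability:
$$\mathbb E\,\frac1n\sum_v\theta(v)\le\Pr(\mathcal E^c)+\frac Kn+n^{-c}.$$
Section III-C transfers this bound to simple graphs.

**(ii)** Work in the simple model, and fix $v_0$ by symmetry. Subtract a constant so that $\mathbb E_{\mathbb Q}F=0$. This raises the rank by at most one.

Take $\mathcal E$ from Theorem 2 with a slightly larger exponent. Choose a constant $\epsilon>0$ such that $\mathcal E'=\mathcal E\cap\{\sigma(S)\ge\epsilon\}$ has probability at least $1/2$. Extend the factors of $F$ by zero to non-simple graphs. Apply Theorem 2 with $K=1$ and $w=\epsilon\mathbf 1_{\mathcal E'}/\sigma(S)$. By (1),
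$$|\mathbb E_{\mathbb P}[F\mathbf 1_{\mathcal E'}]|\le C\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$
Also $|\mathbb E_{\mathbb P}[F\mathbf 1_{\mathcal E'}]-\mathbb P(\mathcal E')\mathbb E_{\mathbb P}F|\le\sqrt{\operatorname{Var}_{\mathbb P}F}$. These two inequalities prove the first claim.

A polynomial of degree $d\le n^\gamma$ is a sum of at most $(n^2+1)^d=\exp(n^{\gamma+o(1)})$ products of a function of the first graph and a function of the second. Average it over independent relabelings of the two graphs. This makes the factors invariant, preserves both means, and increases neither variance. The first claim applies with a slightly larger exponent.

**(iii)** The code of $u$ lists, for its $r$ half-edges $h$ in random order, which anchors lie in $Z(h)$. Say that $h$ and $h'$ are *linked* if at least $kT/(2n)$ anchors lie in $Z(h)\cap Z'(h')$. Say that $u$ *matches* $v$ if two distinct half-edges at $u$ are linked to two distinct half-edges at $v$, respectively. The decoder outputs a vertex matched by $v_0$, breaking ties uniformly.

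By (5) and the Chernoff bound for sampling without replacement, w.h.p. the following holds for all $h,h'$. They are linked if $|Z(h)\cap Z'(h')|\ge T$, and they are not linked if $|Z(h)\cap Z'(h')|<T/4$.

Suppose that $u\ne v$ and that one of them is plain. In a tree, two paths of equal length from $u$ and $v$ to a common endpoint must both start along the path joining $u$ and $v$. By Lemma 8, at most one pair of their half-edges is linked. Thus a plain vertex takes part in no false match.

By Lemma 9, all but $o(n)$ of the vertices with two alive half-edges match themselves. The graph $S$ converges locally in probability to percolation on the $r$-regular tree, so there are $(\rho_2+o(1))n$ such vertices. This proves (iii).

**(iv)** Choose $k$ random anchors in $G$, and try all of the at most $n^k$ lists of images in $G'$. For each list, compute the matches from (iii). Keep the pairs whose two entries each occur in no other match. They form a partial injection $\phi$.

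Let $H_\phi$ be the 2-core of the simple graph of pairs $xy\in G$ with $\phi(x)\phi(y)\in G'$. Let $N(\phi)$ be its set of vertices of degree at least three. Choose $\phi$ with $|N(\phi)|$ largest, and output its restriction to $N(\phi)$. The running time is $n^{k+O(1)}$. In the analysis we take the true correspondence to be the identity.

*There are few errors.* Let $X$ be the set of vertices of $H_\phi$ moved by $\phi$. Since all degrees are at least two, $X$ meets at least $|X|+|X\cap N(\phi)|/2$ edges. Lemma 10 gives $|X\cap N(\phi)|=o(n)$ for all candidates simultaneously.

*The output is large.* Consider the correct list of images. Take the edges of $S$ whose two half-edges are alive and whose endpoints are plain and correctly paired. By the proof of (iii) and local convergence, this subgraph converges locally to the union of the bi-infinite open paths in the percolated tree. It therefore has $o(n)$ leaves and $(\rho_3+o(1))n$ vertices of degree at least three.

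Prune its leaves one at a time. The number of leaves never increases, and it decreases whenever a vertex of degree at least three loses an edge. So only $o(n)$ such vertices are affected, and $|N(\phi)|\ge(\rho_3-o(1))n$ for this candidate.

*Testing.* There are at most $C^nn^{v+j}$ pairs $(\phi,H)$ with $v$ vertices and $j\le m$ edges. Under $\mathbb Q$, each satisfies $H\subset G$ and $\phi(H)\subset G'$ with probability at most $C^nn^{-2j}$. Hence w.h.p. every common subgraph has $j-v\le o(n)$, and every candidate has $|N(\phi)|=o(n)$. Comparing the output size with $\rho_3n/2$ distinguishes the two laws. $\square$

## V. Conclusions and Limitations

On random regular graphs, any constant amount of rewiring raises the cost of naming a node from logarithmic to polynomial. This holds for every encoding, so it cannot be repaired by sign invariance, basis invariance or learning.

### A. Technical Discussions

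The exponent has a simple interpretation. Regularity removes the information in tree counts, so only cycles remain useful. A common subgraph with $d$ edges needs about $\log_{pq}(n/d)$ edges for each unit by which its edges outnumber its vertices. Each such unit multiplies the number of subgraph types by about $d$, while each edge multiplies the squared correlation by $p^2$. The two effects balance when
$$d\,p^{2\log_{pq}(n/d)}=1,$$
that is, at $d=n^{\gamma_*}$.

### B. Existing Limitations

All four parts of Theorem 1 are unconditional. Reading (ii) as optimality of the running time in (iv) among all algorithms relies on the low-degree heuristic, which is not a theorem. For $pq>1$, the best exponent of $(k+1)B$ is only located between $\gamma_*$ and $2\gamma_*$. The degree and the noise level are fixed, and the lower bounds do not apply to graphs with informative degrees or node features.

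### C. Future Extensions

It remains to find the exact trade-off between anchors and bits, and to treat noise that vanishes with $n$. The balance above suggests that encodings of polylogarithmic size stop working when $1-p$ is of order $\log\log n/\log n$. We have not proved this.
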